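# The Computational Threshold for Estimation from Nonlinear Observations with an Approximation Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bahmani showed that regression with difference of convex (DC) nonlinearities reduces to one convex program, provided that an oracle approximates an average gradient at the ground truth to within half of a conditioning constant $\lambda_{\mathcal D}$. We determine how accurate this oracle must be for *any* efficient estimator to succeed. The threshold is exactly $\lambda_{\mathcal D}$. Below it, the convex program recovers the parameter. At $(1+o(1))\lambda_{\mathcal D}$, no polynomial-time estimator improves on the trivial error by even one percent, unless $\mathsf{NP}=\mathsf{RP}$. This holds for noiseless, globally identifiable models whose gradient at the ground truth is exactly standard Gaussian. If injective one-way functions exist, the same threshold holds for a fixed model with a random parameter. For Gaussian observations of a smooth map that is well conditioned everywhere, we show that the threshold is larger by a factor of exactly $\pi/2$, and we give an estimator that attains it.

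## 1 Introduction

Let $(f_i^+,f_i^-)$, $i=1,\dots,n$, be independent copies of a random pair $(f^+,f^-)$ of convex functions on $\mathbb R^d$, or on a known convex parameter set. Write $f=f^+-f^-$. The task is to estimate $x_\star$ from these functions and the observations
$$y_i=f_i^+(x_\star)-f_i^-(x_\star)+\xi_i ,\tag{1}$$
where $\xi_i$ is noise. We assume that $f^\pm$ are almost surely differentiable at $x_\star$.

Bahmani [1] solved this problem by convex programming with the help of an *approximation oracle*, which he identified as his strongest assumption. That leaves open whether the oracle's accuracy is required by the problem or only by the method. Lifting, iteration or some unrelated algorithm might manage with a much cruder oracle. We show that in general none of them can: the single convex program of [1] tolerates as much oracle error as any polynomial-time estimator.

Throughout, $\|\cdot\|$ is the Euclidean norm, $[t]_\pm=\max\{\pm t,0\}$, and $C$ is an absolute constant that may change between occurrences.

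### 1.1 Statistical and computational assumptions

**Conditioning.** Put $q(h)=\frac12|\langle\nabla f(x_\star),h\rangle|$, and define $q_i$ in the same way from $f_i=f_i^+-f_i^-$. As in [1], let
$$\lambda_{\mathcal D}=\inf_{\|h\|=1}\mathbb E\,q(h),\qquad \varLambda_{\mathcal D}=\sup_{\|h\|=1}\mathbb E\,q(h).$$
These quantities are local. We measure global identifiability by the risk
$$\mathcal R(x)=\tfrac12\,\mathbb E|f(x)-f(x_\star)| .$$

**Regularity.** Let $\varGamma_{\mathcal D}=\frac12(\mathbb E\|\nabla f(x_\star)\|^2)^{1/2}$. The benchmark case is $\nabla f(x_\star)\sim\mathrm{Normal}(0,I_d)$, as in Gaussian linear regression. Then $\lambda_{\mathcal D}=\varLambda_{\mathcal D}=1/\sqrt{2\pi}$ and $\varGamma_{\mathcal D}=\sqrt d/2$, and the moment condition of [1] holds with constant $\sqrt{\pi/2}$.

**Approximation oracle.** Let $\Phi_n=\frac1{2n}\sum_i(f_i^++f_i^-)$ and $\Phi=\mathbb E\,\Phi_n$. An oracle of *relative error* $r$ supplies an anchor $a_0$ with
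$$\|a_0-\nabla\Phi_n(x_\star)\|\le r\lambda_{\mathcal D}.\tag{2}$$
The guarantee in [1] requires $r<1/2$.

**Computational assumptions.** We call a model *explicit* if it has a description of length $\mathrm{poly}(d)$ with the following properties.

- Each pair $(f^+,f^-)$ is determined by a *seed* of $\mathrm{poly}(d)$ independent standard normal variables.
- Given the description, the seed and $x$, a fixed algorithm evaluates $f^\pm(x)$ in time polynomial in the input size and the number of digits requested. It is correct for all $x$ simultaneously, except on a set of seeds of probability $2^{-d^{\Omega(1)}}$.

An *efficient estimator* is a randomized polynomial-time algorithm that receives the description, the anchor, and polynomially many seeds with their observations. It may read real inputs to any precision it asks for.

## 2 The estimator and the main results

The estimator of [1] is
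$$\widehat x\in\operatorname*{argmin}_x\ \frac1n\sum_{i=1}^n\max\{f_i^+(x)-y_i,\ f_i^-(x)\}-\langle a_0,x\rangle .\tag{3}$$
For an explicit model and a known bound on $\|x_\star\|$, the ellipsoid method solves (3) to any accuracy in polynomial time [2]. We first record that (3) works for every $r<1$. This is the argument of [1] with the constant tracked.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$, $\lambda_{\mathcal D}>0$ and $n\ge16\varGamma_{\mathcal D}^2/(\varepsilon\delta\lambda_{\mathcal D})^2$. With probability at least $1-\delta$, the following holds for every anchor satisfying (2) with $r=1-\varepsilon$. Any $\widehat x$ whose objective value in (3) is within $\zeta$ of the optimum obeys*
$$\|\widehat x-x_\star\|\le\frac{2}{\varepsilon\lambda_{\mathcal D}}\Big(\zeta+\frac1n\sum_{i=1}^n|\xi_i|\Big).$$

Our main result is that no efficient estimator goes further.

**Theorem 2.** *Put $\varepsilon_d=d^{-1/200}$. There is a family of explicit noiseless models, each with a ground truth of norm $\|x_\star\|=1$, that has the following properties.*

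1. *The gradient $\nabla f(x_\star)$ is $\mathrm{Normal}(0,I_d)$.*
2. *For every $x\in\mathbb R^d$,*
$$(1-\varepsilon_d)\lambda_{\mathcal D}\|x-x_\star\|\le\mathcal R(x)\le2\lambda_{\mathcal D}\|x-x_\star\| .$$
3. *For $d\le n\le\mathrm{poly}(d)$, the anchor $a_0=0$ satisfies (2) with $r=1+\varepsilon_d$, with probability $1-2^{-d^{\Omega(1)}}$.*
4. *Unless $\mathsf{NP}=\mathsf{RP}$, no efficient estimator achieves $\|\widehat x-x_\star\|\le0.99$ with probability $1/\mathrm{poly}(d)$ on every member of the family.*

On these same models, Theorem 1 gives exact recovery from $O(d^{1.01})$ observations when $r=1-\varepsilon_d$. The transition therefore takes place in a window of polynomially small width. We have not tried to optimize the exponent.

Theorem 2 follows from two statements, proved in Section 3. The first builds a model that is well conditioned at a point $c$, but agrees outside two cones with a model that carries no information about $c$.

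**Proposition 1.** *Let $0<\vartheta\le1/10$, $K\ge1$ and $0<\tau\le2\vartheta^4/K$, and let $c$ be a unit vector. Let $a\sim\mathrm{Normal}(0,I_d)$. Let $N$ be a random seminorm, possibly dependent on $a$, with $\mathbb EN(x)\le\vartheta\|x\|$ for all $x$. Let $b,b'$ be standard normal, independent of each other and of $(a,N)$. With $x_\star=c$, the convex functions $f^\pm$ defined in (6) below satisfy the following.*

*(i) They are differentiable at $c$, with $f(c)=b$ and $\nabla f(c)\sim\mathrm{Normal}(0,I_d)$. Moreover,*
$$\tfrac12\nabla(f^++f^-)(c)=\Big(\frac{1+\tau}{1-\tau}\,\frac{|b|}2+2\tau|b'|+K\tau+N(c)+\vartheta\Big)c.\tag{4}$$

*(ii) For all $x\ne c$, we have $\mathbb P(f(x)\neq f(c))\ge1/2$ and*
$$(1-6\vartheta)\lambda_{\mathcal D}\|x-c\|\le\mathcal R(x)\le2\lambda_{\mathcal D}\|x-c\|.$$

*(iii) Suppose that $N(c)\le\vartheta$ and $|\langle a,c\rangle|\le K$. If*
$$|\langle c,x\rangle|\le\tau\|x\|\quad\text{and}\quad|\langle a,x\rangle|\le K\|x\|+N(x),\tag{5}$$
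*then $f^\pm(x)$ equals*
$$f_0^\pm(x)=\Big(\frac{\tau|b|}{1-\tau}+[b']_\pm+2\tau[b']_\mp+K\Big)\|x\|+N(x).$$

The second statement encodes a binary string in $c$ and $a$, in such a way that any point violating (5) reveals the string.

**Lemma 1.** *Let $m$ be large, and put $\vartheta=1/m$, $K=2m^6$ and $\tau=m^{-10}$. There are a dimension $d\in[m^{192},8m^{192}]$ and unit vectors $c_w\in\mathbb R^d$, $w\in\{0,1\}^m$, at pairwise distances greater than $1$. There is also a seed of $\mathrm{poly}(m)$ standard normal variables that determines vectors $a_w\sim\mathrm{Normal}(0,I_d)$ and a seminorm $N$ with $\mathbb EN(x)\le\vartheta\|x\|$. All of these are computable in polynomial time, and the following hold.*

*(a) Given $x\neq0$, one can list in polynomial time all $w$ with $|\langle c_w,x\rangle|\ge\tau\|x\|$.*

*(b) Outside a set of seeds of probability at most $2^{-m}$, we have $N(c_w)\le\vartheta$ and $|\langle a_w,c_w\rangle|\le K$ for all $w$. For the same seeds, given any $x$, one can list in polynomial time all $w$ with $|\langle a_w,x\rangle|>K\|x\|+N(x)$.*

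**Proof of Theorem 2.** Take a Boolean formula with $m$ variables and exactly one satisfying assignment $w$. By padding, we may assume that $m$ is large and that the formula has length at most $m^2$. Apply Proposition 1 with the objects of Lemma 1, taking $c=c_w$ and $a=a_w$. The description of the model is the formula. Its seed consists of $b$, $b'$ and the seed of Lemma 1.

This model is explicit. Both functions vanish at $0$. To evaluate them at $x\ne0$, compute the two lists in Lemma 1 and test every entry in the formula. If a satisfying assignment appears, it is $w$, and we evaluate (6) directly. Otherwise (5) holds, and we return $f_0^\pm(x)$.

Properties 1 and 2 follow from Proposition 1, because $1/m=o(\varepsilon_d)$.

For property 3, Gaussian concentration shows that the sample means of $|b_i|$ and $|b_i'|$ are at most $\sqrt{2/\pi}+1/m$, except with probability $2e^{-n/(2m^2)}$. Also $N_i(c)\le1/m$ for all $i$, except with probability $n2^{-m}$. Hence (4) gives $\|\nabla\Phi_n(x_\star)\|\le\lambda_{\mathcal D}+C/m\le(1+\varepsilon_d)\lambda_{\mathcal D}$.

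For property 4, note that $y_i=b_i$. The estimator's entire input can therefore be generated from the formula, without knowing $w$. If $\|\widehat x-c_w\|\le0.99$, then $\widehat x\ne0$ and $\langle c_w,\widehat x\rangle\ge\sqrt{1-0.99^2}\,\|\widehat x\|$. Lemma 1(a) then recovers $w$. By the Valiant–Vazirani theorem [3], a randomized polynomial-time algorithm that finds unique satisfying assignments with inverse polynomial probability implies $\mathsf{NP}=\mathsf{RP}$. ∎

The obstruction in Theorem 2 is purely computational. Run (3) on $O(d)$ observations for each of the at most $9^d$ anchors in a $\lambda_{\mathcal D}/2$-net of the ball of radius $2\lambda_{\mathcal D}$. By Theorem 1, with probability $0.99$ one of the runs returns $x_\star$. By Proposition 1(ii), another $O(d)$ observations eliminate all other candidates with high probability.

The model in Theorem 2 varies with the formula. Under a standard cryptographic assumption, the threshold persists when the model is fixed and the parameter is random.

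**Theorem 3.** *Suppose that injective one-way functions exist. Then there is a sequence of explicit noiseless models, one in each of infinitely many dimensions $d$, with efficiently samplable priors and the following properties.*

1. *The parameter sets are convex and have bounded diameter.*
2. *Every $x_\star$ in the support of the prior has $\nabla f(x_\star)\sim\mathrm{Normal}(0,I_d)$, and $C^{-1}\|x-x_\star\|\le\mathcal R(x)\le C\|x-x_\star\|$ on the whole parameter set.*
3. *For $d\le n\le\mathrm{poly}(d)$, there is an anchor that satisfies (2) with $r=1+o(1)$ with probability $1-o(1)$. Given this anchor, every efficient estimator has $\mathbb P(\|\widehat x-x_\star\|\le0.99)\to0$.*

These theorems concern the class of models (1), and the hard models are constructed for the purpose. Particular models can be easier. For example, [1] computes an anchor from the data in Gaussian bilinear regression. Section 4 treats a natural subclass whose threshold is larger and can again be found exactly.

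### 2.1 Related work

Anchored convex programs were developed for phase retrieval and for convex equations [4, 5]. They were extended to DC observations in [1] and to low-rank matrices in [6]. Exact phase transitions are known for the PhaseMax program [7]. Those results describe when one particular estimator succeeds. We know of no earlier lower bound that identifies the oracle accuracy needed by all efficient estimators.

Inverting a ReLU network is NP-hard [8] and admits fine-grained lower bounds [9], but these results make no promise about conditioning or about an anchor. Bandeira, Maillard, Nickl and Wang [10] construct nonlinear regression models in which local Markov chains need a warm start, and they ask about nonlocal methods. Our models differ from theirs, and our lower bounds apply to all efficient algorithms.

Hiding a direction by concentration of measure is classical in oracle complexity [11]. The idea of turning such a construction into NP-hardness, through list decoding and unique satisfiability, is due to Dobzinski and Vondrák [12], who used it for submodular optimization. Our codes are those of Parvaresh and Vardy [13], analyzed as in [14]. The new ingredients are Proposition 1, which obtains sensitivity in all $d$ directions at the oracle cost of a single direction, and the seminorm in Lemma 1, which makes a hidden Gaussian design decodable. Sources for Section 4 are given there.

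## 3 Main proofs

### 3.1 Proof of Theorem 1

Let $W=\sup_{\|h\|\le1}\big(\mathbb Eq(h)-\frac1n\sum_iq_i(h)\big)$, which is nonnegative. Symmetrization and contraction [15] give $\mathbb EW\le2\varGamma_{\mathcal D}/\sqrt n$. By Markov's inequality and homogeneity, with probability at least $1-\delta$,
$$\frac1n\sum_iq_i(h)\ge(1-\varepsilon/2)\lambda_{\mathcal D}\|h\|\qquad\text{for all }h .$$
By convexity, moving from $x_\star$ to $x_\star+h$ increases the $i$th maximum in (3) by at least
$$\max_\pm\langle\nabla f_i^\pm(x_\star),h\rangle-|\xi_i|=\tfrac12\langle\nabla(f_i^++f_i^-)(x_\star),h\rangle+q_i(h)-|\xi_i| .$$
Average over $i$ and use (2). The objective increases by at least $\frac\varepsilon2\lambda_{\mathcal D}\|h\|-\frac1n\sum_i|\xi_i|$, which proves the claim. ∎

### 3.2 Proof of Proposition 1

Write $t=\langle c,x\rangle$ and $x_\perp=x-tc$. Consider the support function
$$D(x)=\max\{\langle z,x\rangle:\ \|z\|\le1,\ |\langle z,c\rangle|\le\tau\}.$$
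It equals $\|x\|$ when $|t|\le\tau\|x\|$, whereas $D(c)=\tau$. For every $x$,
$$\|x_\perp\|\le D(x)\le\tau|t|+\|x_\perp\|.$$
Put $\psi=KD+N$ and $\beta=\psi(c)+\vartheta$. Define the convex functions
$$U^\pm=\frac{\max\{\pm t,\ \tau\|x\|\}}{1-\tau},\qquad V^+=\max\{D(x),\ 2\tau\|x\|\},\qquad V^-=2\tau\|x\|,$$
$$Z^\pm=\max\big\{\psi(x),\ \beta t\pm\tfrac12\langle a,x_\perp\rangle\big\},$$
and set
$$f^\pm=[b]_+U^\pm+[b]_-U^\mp+[b']_+V^\pm+[b']_-V^\mp+Z^\pm.\tag{6}$$
With $u=U^+-U^-$, $v=V^+-V^-$ and $z=Z^+-Z^-$, we have $f=bu+b'v+z$. The term $u$ gives sensitivity along $c$. The term $z$ gives it in the other directions near $c$, and $v$ gives it away from the axis.

*Part (i).* We have $D(c)<2\tau$ and $\psi(c)<\beta$. So in a neighborhood of $c$,
$$U^+=\frac t{1-\tau},\quad U^-=\frac{\tau\|x\|}{1-\tau},\quad V^\pm=2\tau\|x\|,\quad Z^\pm=\beta t\pm\tfrac12\langle a,x_\perp\rangle .$$
These formulas give (4) and $f(c)=b$. They also give $\nabla f(c)=bc+a-\langle a,c\rangle c$, which is standard Gaussian.

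*Part (ii).* Put $\varrho=\|x_\perp\|$ and $\Delta=\|x-c\|=\sqrt{(t-1)^2+\varrho^2}$. The definitions give
$$|u-t|\le\frac{\tau(\|x\|-|t|)}{1-\tau}\le2\tau\varrho,\qquad[\varrho-2\tau\|x\|]_+\le v\le\varrho,\qquad|z|\le|\langle a,x_\perp\rangle| .$$
Conditionally on $(a,N)$, the difference $f(x)-f(c)$ is Gaussian with mean $z$ and deterministic variance $s^2=(u-1)^2+v^2$. Its expected absolute value is a nondecreasing, $1$-Lipschitz function of $|z|$. Comparing with the means $0$ and $\langle a,x_\perp\rangle$ gives
$$\lambda_{\mathcal D}\,s\le\mathcal R(x)\le\lambda_{\mathcal D}\sqrt{s^2+\varrho^2}\le(\sqrt2+2\tau)\lambda_{\mathcal D}\Delta .$$
This proves the upper bound. For the lower bound there are three cases.

1. Suppose that $\varrho\ge2\tau\|x\|/\vartheta$. Then $v\ge(1-\vartheta)\varrho$, so $s\ge(1-\vartheta-2\tau)\Delta$.

2. Suppose that $\varrho<2\tau\|x\|/\vartheta$ and $t\le0$. Then $\|x\|\le\Delta$ and $\varrho\le\vartheta\Delta$. Hence $s\ge|u-1|\ge\Delta-2\varrho\ge(1-2\vartheta)\Delta$.

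3. Suppose that $\varrho<2\tau\|x\|/\vartheta$ and $t>0$. Then $\|x\|\le2t$, so $\varrho\le4\tau t/\vartheta$. Sublinearity gives $\psi(x)\le(\beta-\vartheta)t+\psi(x_\perp)$. Therefore $z=\langle a,x_\perp\rangle$ unless
$$\psi(x_\perp)+\tfrac12|\langle a,x_\perp\rangle|>\vartheta t .$$
The left side has mean at most $2K\varrho$, so this event has probability at most $8K\tau/\vartheta^2\le16\vartheta^2$. By the Cauchy–Schwarz inequality,
$$\mathcal R(x)\ge\lambda_{\mathcal D}\sqrt{s^2+\varrho^2}-2\vartheta\varrho\ge\lambda_{\mathcal D}(1-2\tau)\Delta-2\vartheta\Delta .$$

Since $\lambda_{\mathcal D}=1/\sqrt{2\pi}$, each case gives $\mathcal R(x)\ge(1-6\vartheta)\lambda_{\mathcal D}\Delta$.

If $s>0$, then $f(x)\ne f(c)$ almost surely. If $s=0$ and $x\ne c$, we are in case 3 with $\varrho>0$. Then $z\ne0$ with probability at least $1-16\vartheta^2\ge1/2$.

*Part (iii).* The hypotheses give $\beta\le1$ and $\psi(x)=K\|x\|+N(x)$. Since $\langle a,x_\perp\rangle=\langle a,x\rangle-t\langle a,c\rangle$,
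$$\beta|t|+\tfrac12|\langle a,x_\perp\rangle|\le\tau(1+K/2)\|x\|+\tfrac12\psi(x)\le\psi(x).$$
Thus $Z^\pm=\psi(x)$. Also $U^\pm=\tau\|x\|/(1-\tau)$ and $V^+=\|x\|$. Substituting in (6) gives $f_0^\pm(x)$. ∎

**Remark.** Proposition 1 also gives an unconditional bound for estimators that access $f_i^\pm$ only through function values. Fix $\vartheta$, and take $N=0$, $K=d^{1/4}$, $\tau=\vartheta^4/K$, and $c$ uniform on the sphere. By (4), the zero anchor has $r=1+O(\vartheta)$ with high probability for large $n$. If the estimator is run against $f_0^\pm$, its queries and output are independent of $c$ and of the hidden Gaussian vectors. Each of these points violates (5) with probability at most $2e^{-\tau^2d/2}+2e^{-K^2/2}$. Each sample has $|\langle a,c\rangle|>K$ with probability at most $2e^{-K^2/2}$. A union bound shows that error $0.99$ requires $\exp(\Omega_\vartheta(\sqrt d))$ queries.

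### 3.3 Proof of Lemma 1

Without $N$, we would have to decode from the correlations $\tau$ and $K/\sqrt d$. Their product is $o(d^{-1/2})$, so one of them is $o(d^{-1/4})$. This lies below the range where pairwise near-orthogonality controls the size of a list. The seminorm avoids the difficulty, because it forces any point violating the second inequality in (5) to correlate with many separate pieces of $a_w$.

For a prime $Q$ and integers $H,s\ge2$, Lemma 3 in the appendix provides sets $\mathcal E_w\subset\mathbb F_Q^{s+1}$ of size $Q$, any two of which share fewer than $m$ points. Given a set $S$ with $|S|<H^s$, it lists all $w$ with $|\mathcal E_w\cap S|\ge sHm$. We use it twice.

*The vectors $c_w$.* Take a prime $Q\in[m^{64},2m^{64}]$, $s=2$ and $H=6m^{42}$. Let $d=Q^3$, and let $c_w$ be $Q^{-1/2}$ times the indicator vector of $\mathcal E_w$. Distinct vectors have inner product below $m/Q$, so their distance exceeds $1$.

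Given a unit vector $x$, compute a set $S$ that contains every coordinate with $|x_j|\ge\tau/(2\sqrt Q)$, and only coordinates with $|x_j|\ge\tau/(4\sqrt Q)$. The gap between the thresholds allows this to be done in finite precision. Then $|S|\le16Q/\tau^2\le32m^{84}<H^2$. By the Cauchy–Schwarz inequality,
$$|\langle c_w,x\rangle|\le\tau/2+\sqrt{|\mathcal E_w\cap S|/Q}.$$
So $|\langle c_w,x\rangle|\ge\tau$ implies $|\mathcal E_w\cap S|\ge\tau^2Q/4\ge m^{44}/4\ge2Hm$. Lemma 3 lists every such $w$, which proves (a).

*The vectors $a_w$.* Take a prime $T\in[m^{10},2m^{10}]$, $s=200$ and $H=m$. Call the resulting sets $\mathcal E'_w\subset\mathbb F_T^{201}$. The seed consists of independent vectors $g_j\sim\mathrm{Normal}(0,I_d)$, one for each of the $M=T^{201}$ points $j\in\mathbb F_T^{201}$. Put
$$a_w=T^{-1/2}\sum_{j\in\mathcal E'_w}g_j,\qquad N(x)=m^{-2}\max_j|\langle g_j,x\rangle| .$$
Each $a_w$ is standard Gaussian, and $\mathbb EN(x)\le m^{-2}\sqrt{2\log(2M)}\,\|x\|\le\vartheta\|x\|$.

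Consider the event that the following two conditions hold.

- We have $|\langle g_j,c_w\rangle|\le m$ for all $j$ and $w$.
- Every matrix formed from $d$ of the vectors $g_j$ has operator norm less than $m\sqrt d/2$.

A $d\times d$ Gaussian matrix has norm above $2\sqrt d+t$ with probability at most $e^{-t^2/2}$. The event therefore fails with probability at most
$$2^{m+1}Me^{-m^2/2}+M^de^{-m^2d/32}\le2^{-m}.$$
On the event, $N(c_w)\le1/m$ and $|\langle a_w,c_w\rangle|\le m\sqrt T\le K$.

Given a unit vector $x$, compute a set $S$ that contains every $j$ with $|\langle g_j,x\rangle|\ge m$, and only indices with $|\langle g_j,x\rangle|\ge m/2$. The operator norm condition gives $|S|<d<m^{200}$. If Lemma 3 does not list $w$, then $|\mathcal E_w'\cap S|<200m^2$, and so
$$|\langle a_w,x\rangle|\le T^{-1/2}\Big(Tm+200m^2\max_j|\langle g_j,x\rangle|\Big)\le K+N(x).$$
By homogeneity, this proves (b). ∎

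### 3.4 Proof of Theorem 3

Let $\mathsf F$ be an injective one-way function. Pad its inputs and outputs with zeros to a common length $m$. For $\sigma\in\{0,1\}^m$, let $f_\sigma^\pm$ be the functions in the proof of Theorem 2, with the formula replaced by the test "$w$ is a valid input and $\mathsf F(w)=\sigma$". If $\sigma$ has no preimage, put $f_\sigma^\pm=f_0^\pm$. Use one seed for all $\sigma$. The evaluation algorithm from that proof works in both cases.

All these functions vanish at $0$ and are Lipschitz with constant $L=2|b|+|b'|+K(1+\max_j\|g_j\|)$.

Fix a piecewise polynomial radial $C^2$ function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $\|p\|\le1/4$ and $0$ for $\|p\|\ge1/2$. Its gradient and Hessian can be bounded by absolute constants. The functions $\chi_\sigma(p)=\chi(p-c_\sigma)$ have disjoint supports. For $\|p\|,\|x\|\le2$, define
$$F^\pm(p,x)=f_0^\pm(x)+\sum_\sigma\chi_\sigma(p)\big(f_\sigma^\pm(x)-f_0^\pm(x)\big),$$
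$$\tilde f^\pm(p,x)=F^\pm(p,x)\pm\tfrac12\langle a',p\rangle+B\|p\|^2+\|x\|^2/m .$$
Here $a'$ is an independent standard Gaussian vector and $B=C_0mL^2$, for a large absolute constant $C_0$. This defines a single model of dimension $2d$. It is explicit, because Lemma 1(a) finds the only $\sigma$ that can contribute at $p$.

*Convexity.* For fixed $p$, the function $F^\pm(p,\cdot)$ is a convex combination of convex functions. Also,
$$F^\pm(p',x')-F^\pm(p,x')=\sum_\sigma\big(\chi_\sigma(p')-\chi_\sigma(p)\big)(f^\pm_\sigma-f^\pm_0)(x'),$$
and at most two terms are nonzero. Replace $x'$ by $x$ in this sum and expand $\chi_\sigma$ to first order at $p$. The error is at most
$$CL\|p'-p\|^2+CL\|p'-p\|\,\|x'-x\|\le B\|p'-p\|^2+\|x'-x\|^2/m .$$
Thus $\tilde f^\pm$ has a supporting affine function at every point, so it is convex.

*Conditioning.* Draw a uniform valid input $w$, put $\sigma=\mathsf F(w)$, and let the ground truth be $(c_\sigma,c_w)$. Where $\|p-c_\sigma\|\le1/4$, we have $\tilde f=\langle a',p\rangle+f_\sigma(x)$. Hence the gradient at the ground truth is standard Gaussian. The two summands are independent and centered, so the risk lies between the maximum and the sum of their separate risks. Proposition 1(ii) then gives the risk bounds in this region.

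Elsewhere, the term involving $a'$ makes the risk at least $\lambda_{\mathcal D}/4$. The risk is also at most $C$ there, and the distance to the ground truth lies in $[1/4,5]$. The risk bounds follow.

*Hardness.* Take $a_0=\big(\frac2n\sum_iB_i\,c_\sigma,\ 0\big)$. As in the proof of Theorem 2, this anchor has relative error $1+O(1/m)$ with high probability. The observations are $y_i=\langle a_i',c_\sigma\rangle+b_i$. So the anchor and the data can be generated from $\sigma$ alone. An estimate within $0.99$ of the ground truth reveals $w$ through Lemma 1(a), and thereby inverts $\mathsf F$. ∎

## 4 Application to Gaussian observations of a smooth map

Let $\mathcal X\subset\mathbb R^d$ be a known ball of radius $R$ that contains $x_\star$. We now consider noiseless observations with
$$f(x)=\langle a,G(x)\rangle,\qquad a\sim\mathrm{Normal}(0,I_\ell).\tag{7}$$
Here $G$ is a known $C^1$ map with Jacobian $J$. This is the observation model of compressed sensing with a generative prior [16].

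We assume that $\|h\|\le\|J(x)h\|\le\kappa\|h\|$ for all $h$ and all $x\in\mathcal X$. Thus $\lambda=1/\sqrt{2\pi}$ is a lower bound on $\lambda_{\mathcal D}$ at every parameter. Let $f=f^+-f^-$ be any differentiable DC decomposition that is integrable on a neighborhood of $\mathcal X$. We use the population form of the oracle, which is also discussed in [1]:
$$\|a_0-\nabla\Phi(x_\star)\|\le r\lambda.\tag{8}$$
Put $\overline\varGamma=\mathbb E\sup_{x\in\mathcal X}\|\nabla f(x)\|$. If $J$ is $L$-Lipschitz, Dudley's inequality gives $\overline\varGamma^{\,2}\le C\kappa^2d\log(2+LR)$, whatever the value of $\ell$.

**Theorem 4.** *Let $\varepsilon,\delta\in(0,1)$.*

*(a) Suppose that (8) holds with $r=\pi/2-\varepsilon$, and that*
$$n\ge C\kappa^2\varepsilon^{-2}\big(\overline\varGamma^{\,2}+\kappa^2\log(2/\delta)\big).$$
*With probability at least $1-\delta$, for every $j$ the estimator of Section 4.1 reaches error $2^{-j}R$ after $O(j\kappa^8\varepsilon^{-5})$ convex programs. If $G$, $J$, $\Phi$ and $\nabla\Phi$ are efficiently computable and $\nabla\Phi$ is Lipschitz, each program takes polynomial time. The dependence on the Lipschitz constant is polylogarithmic.*

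*(b) There is a family of explicit models (7) that meets these computational conditions, with $\kappa=1$, $\ell=d+1$, $R=2$, $\|x_\star\|=1$ and*
$$(1-\varepsilon)\|x-x'\|\le\|G(x)-G(x')\|\le\|x-x'\|,$$
*for which $a_0=0$ satisfies (8) with $r=\pi/2+\varepsilon$. Unless $\mathsf{NP}=\mathsf{RP}$, no efficient estimator achieves error $0.99$ with probability $1/\mathrm{poly}(d)$ on every member of this family.*

The program (3) cannot achieve part (a). Its directional derivatives show that $x_\star$ is not a minimizer once $\|a_0-\nabla\Phi_n(x_\star)\|>\sup_{\|h\|=1}\frac1n\sum_iq_i(h)$. When $\kappa=1$, the right side tends to $\lambda$.

The constant $\pi/2$ is familiar from Chavent's deflection condition for nonlinear least squares [17]. Bounding the variation of a derivative by a convex control function goes back to [18]. Our iteration is an outer approximation scheme in the style of Haugazeau [19, 20]. Related projection methods for nonlinear equations assume a tangential cone condition throughout a neighborhood [21]. What we add is the observation that every Bregman projection of the *original* anchor, onto any convex set containing $x_\star$, inherits a deflection bound from (8).

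### 4.1 The estimator

Let $A$ have rows $a_i^{\mathsf T}/\sqrt n$, $i=1,\dots,n$, and let $\bar y=y/\sqrt n=AG(x_\star)$. The estimator works in stages. A stage starts from a point $z\in\mathcal X$ and a radius $\rho\ge\|z-x_\star\|$. The first stage uses the center of $\mathcal X$ and $\rho=R$. Define
$$\Psi(x)=\frac{\Phi(x)-\langle a_0,x\rangle}{\lambda}+\frac{\varepsilon}{8\rho}\|x-z\|^2,\qquad\omega=\frac{\varepsilon^2}{1024\kappa^4},\qquad\zeta=\frac{\varepsilon\omega^2\rho}{16},$$
and let $\mathcal C_0=\{x\in\mathcal X:\|x-z\|\le2\rho\}$. For $k=0,1,\dots$, do the following.

1. Minimize $\Psi$ over $\mathcal C_k$, accurately enough to obtain $x_k\in\mathcal C_k$ with
$$\langle\nabla\Psi(x_k),x-x_k\rangle\ge-\zeta\qquad\text{for all }x\in\mathcal C_k.\tag{9}$$
2. Compute $g_k=J(x_k)^{\mathsf T}A^{\mathsf T}(\bar y-AG(x_k))$.
3. If $\|g_k\|\le\varepsilon\rho/8$, start the next stage from $x_k$ with radius $\rho/2$. Otherwise put
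$$\mathcal C_{k+1}=\{x\in\mathcal C_k:\langle g_k,x-x_k\rangle\ge\omega\rho\|g_k\|\}.$$

### 4.2 Accuracy guarantee

**Lemma 2.** *Let $x\in\mathcal X$ and $h=x_\star-x\ne0$. Suppose that $\langle\nabla\Phi(x_\star)-\nabla\Phi(x),h\rangle\le\theta\lambda\|h\|$ for some $\theta\le\pi/2$. Then*
$$\langle J(x)h,\ G(x_\star)-G(x)\rangle\ge\|h\|^2\cos\theta .$$

*Proof.* Put $e=h/\|h\|$, $x(s)=x+sh$ and $v(s)=J(x(s))e$. For $s<s'$, monotonicity of the two gradients gives
$$|\langle a,v(s')-v(s)\rangle|\le\sum_\pm\langle\nabla f^\pm(x(s'))-\nabla f^\pm(x(s)),e\rangle .$$
Taking expectations and dividing by two gives
$$\lambda\|v(s')-v(s)\|\le\langle\nabla\Phi(x(s'))-\nabla\Phi(x(s)),e\rangle.$$
Summing over partitions of $[0,1]$ shows that the continuous curve $v$ has length at most $\theta$. It lies outside the open unit ball, so radial projection onto the sphere does not lengthen it. The angle between $v(0)$ and $v(s)$ is therefore at most $\theta$, and $\langle v(0),v(s)\rangle\ge\cos\theta$. Integrating over $s$ proves the lemma. ∎

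**Proof of Theorem 4(a).** Let $\mathcal T$ be the convex hull of $\{J(x)e:x\in\mathcal X,\ \|e\|=1\}$. It is symmetric, has radius at most $\kappa$, and has Gaussian width $\overline\varGamma$. The matrix deviation inequality [22] states that, with probability at least $1-\delta$,
$$\sup_{v\in\mathcal T}\big|\|Av\|-\|v\|\big|\le C\big(\overline\varGamma+\kappa\sqrt{\log(2/\delta)}\big)/\sqrt n .$$
By polarization and the bound on $n$, all $v,v'\in\mathcal T$ then satisfy
$$\|Av\|\le2\kappa,\qquad|\langle Av,Av'\rangle-\langle v,v'\rangle|\le\varepsilon/8.\tag{10}$$
The normalized secants $(G(x_\star)-G(x))/\|x_\star-x\|$ also belong to $\mathcal T$.

We prove by induction that $\mathcal C_k$ contains every point of $\mathcal X$ within $\omega\rho$ of $x_\star$. This is clear for $k=0$. Suppose it holds for $k$, and put $h=x_\star-x_k$. By (10),
$$\|g_k\|\le4\kappa^2\|h\|.\tag{11}$$
By (8), $\|\nabla\Psi(x_\star)\|\le\pi/2-3\varepsilon/4$. If $\|h\|\ge4\zeta/\varepsilon$, then (9) gives
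$$\lambda^{-1}\langle\nabla\Phi(x_\star)-\nabla\Phi(x_k),h\rangle\le\langle\nabla\Psi(x_\star)-\nabla\Psi(x_k),h\rangle\le(\pi/2-\varepsilon/2)\|h\| .$$
In that case Lemma 2 and (10) yield
$$\langle g_k,h\rangle\ge\big(\sin(\varepsilon/2)-\varepsilon/8\big)\|h\|^2\ge\tfrac\varepsilon4\|h\|^2.\tag{12}$$

If the stage ends at step $k$, then either $\|h\|<4\zeta/\varepsilon\le\rho/2$, or (12) gives $\|h\|\le4\|g_k\|/\varepsilon\le\rho/2$. The next stage therefore has a valid starting radius.

If the stage continues, (11) gives $\|h\|\ge\varepsilon\rho/(32\kappa^2)\ge4\zeta/\varepsilon$. By (11) and (12),
$$\frac{\langle g_k,h\rangle}{\|g_k\|}\ge\frac{\varepsilon\|h\|}{16\kappa^2}\ge2\omega\rho .$$
The new halfspace thus contains the ball of radius $\omega\rho$ about $x_\star$, which completes the induction.

It remains to count the steps. Each cut forces $\|x_{k+1}-x_k\|\ge\omega\rho$. Strong convexity and (9) give
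$$\Psi(x_{k+1})\ge\Psi(x_k)-\zeta+\frac{\varepsilon}{8\rho}\,\omega^2\rho^2=\Psi(x_k)+\zeta .$$
On the other hand, $\Psi(x_k)\le\Psi(x_\star)+\zeta$ by (9), and $\Psi(x_0)\ge\Psi(x_\star)-3\pi\rho/2$ by convexity. A stage therefore has $O(\rho/\zeta)=O(\kappa^8\varepsilon^{-5})$ steps.

Finally, each $\mathcal C_k$ contains a ball of radius $\omega\rho/2$ and has diameter at most $4\rho$. If $\nabla\Psi$ is $L'$-Lipschitz, any feasible point whose value is within $\min\{\zeta/2,\ \zeta^2/(32L'\rho^2)\}$ of the optimum satisfies (9). The ellipsoid method finds such a point in the stated time. ∎

### 4.3 The matching lower bound

**Proof of Theorem 4(b).** We bend one hidden direction along a slow logarithmic spiral, a classical example of a near-isometry [23]. Fix a rational $\nu\in(0,\varepsilon/2]$. For $\tau_0>0$, define a unit-speed curve $\gamma=\gamma_1+\mathrm i\gamma_2$ by
$$\theta(t)=\nu\,[\log(|t|/\tau_0)]_+,\qquad\gamma(t)=\int_0^te^{\mathrm i\theta(s)}\,ds .$$
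For $t\ge\tau_0$, integration gives
$$(1+\nu^2)\gamma_1(t)=\tau_0\nu^2+t\big(\cos\theta(t)+\nu\sin\theta(t)\big).$$
This is positive while $\theta(t)\le\pi/2$. It is negative when $\theta(t)=\pi/2+2\nu$, because $\sin2\nu>3\nu/2$. So $\gamma_1$ has a simple zero between these two values. By scaling, we can choose $\tau_0$, depending only on $\nu$, so that
$$\gamma_1(1)=0,\qquad\theta(1)\le\pi/2+\varepsilon.$$

The curve is nearly isometric. Since it is odd, it suffices to consider $t'<t$ with $|t'|\le t$. For $s\in[t',t]$ we have $0\le\theta(t)-\theta(s)\le\nu\log(t/|s|)$. The average of $\log^2(t/|s|)$ over this interval is at most $4$. Hence
$$|\gamma(t)-\gamma(t')|\ge\int_{t'}^t\cos(\theta(t)-\theta(s))\,ds\ge(1-2\nu^2)(t-t').$$

Take a formula with a unique satisfying assignment $w$, and let $x_\star=c=c_w$ from Lemma 1. Let $\mathcal X$ be the ball of radius $2$ about the origin. With $t=\langle c,x\rangle$, set
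$$G(x)=\big(x+(\gamma_1(t)-t)c,\ \gamma_2(t)\big)\in\mathbb R^{d+1}.$$
Then $J^{\mathsf T}J=I$ everywhere, and $G$ satisfies the stated distortion bound.

Write $a=(a',a'')\in\mathbb R^d\times\mathbb R$ and $\varphi(t)=\langle a',c\rangle(\gamma_1(t)-t)+a''\gamma_2(t)$. Use the DC decomposition
$$f^\pm(x)=\pm\tfrac12\langle a',x\rangle+\int_0^t(t-s)\,[\varphi''(s)]_\pm\,ds .$$
Since $\frac12\mathbb E|\varphi''(s)|=\lambda|\theta'(s)|$, we obtain $\nabla\Phi(x)=\lambda\,\mathrm{sgn}(t)\,\theta(t)\,c$. This map is Lipschitz, and $\|\nabla\Phi(x_\star)\|\le(\pi/2+\varepsilon)\lambda$.

When $|t|\le\tau_0$, the values of $G$, $J$, $f^\pm$, $\Phi$ and $\nabla\Phi$ do not involve $c$. At every other point of $\mathcal X$, Lemma 1(a) and the formula reveal $w$, provided that $m^{-10}\le\tau_0/2$. The integrals can then be evaluated in closed form, since $\varphi''$ has a bounded number of sign changes on $[-2,2]$. So all these functions are efficiently computable from the formula.

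Finally, $G(x_\star)=(0,\gamma_2(1))$, so the observations can be generated without knowing $w$. The reduction in the proof of Theorem 2 completes the argument. ∎

For smooth models that are well conditioned everywhere, but are not of the form (7), our results leave a gap between $r=1$ and $r=\pi/2$. We do not know the exact threshold for that class.

## Appendix A Technical lemma

The following is the list-recovery property of Parvaresh–Vardy codes [13], in the form that follows from [14]. We include the short proof.

Let $Q$ be prime and $H,s\ge2$. Fix an irreducible polynomial $E\in\mathbb F_Q[X]$ of degree $m$. One can be found in time $\mathrm{poly}(m,Q)$ [24]. For $w\in\{0,1\}^m$, put $p_w=\sum_jw_jX^{j-1}$ and $p_{w,k}=p_w^{H^k}\bmod E$. Define
$$\mathcal E_w=\{(\alpha,\ p_{w,0}(\alpha),\dots,p_{w,s-1}(\alpha)):\alpha\in\mathbb F_Q\}.$$

**Lemma 3.** *We have $|\mathcal E_w|=Q$, and $|\mathcal E_w\cap\mathcal E_{w'}|<m$ for $w\ne w'$. Given $S\subset\mathbb F_Q^{s+1}$ with $|S|<H^s$, one can list all $w$ with $|\mathcal E_w\cap S|\ge sHm$ in time $\mathrm{poly}(m,Q,H^s)$.*

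*Proof.* The points of $\mathcal E_w$ have distinct first coordinates, and the $p_w$ are distinct polynomials of degree less than $m$. This gives the first two claims.

By linear algebra, find a nonzero polynomial $P(Y_0,\dots,Y_{s-1})$, of degree less than $H$ in each variable, that vanishes on the last $s$ coordinates of every point of $S$. Suppose that $|\mathcal E_w\cap S|\ge sHm$. Then $P(p_{w,0}(X),\dots,p_{w,s-1}(X))$ has more roots than its degree, so it is zero.

Reducing modulo $E$ shows that $p_w$ is a root of $P(Y,Y^H,\dots,Y^{H^{s-1}})$ in the field $\mathbb F_Q[X]/(E)$. This univariate polynomial is nonzero and has degree less than $H^s$. Berlekamp's algorithm [25] finds all its roots in the stated time. ∎
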